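# A Short Proof of Consistency for Signal Recovery from Quasi-Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:**

A theorem of Pawlak and Rafajłowicz on recovering a band-limited signal from noisy samples at quasi-random points is revisited. A short, self-contained proof is given that the mean integrated square error of their estimate tends to zero. The bias is bounded by applying one quadrature inequality to one function, so no individual coefficient has to be estimated. Two growth conditions of the original theorem turn out to be unnecessary, and its convergence rate for polynomially decaying signals follows at once for the golden-ratio generator. The consistency proof assumes that the underlying sequence has discrepancy $o(\log n/\sqrt n)$. This is verified directly for the golden ratio, and the original statement is shown to be false for every irrational generator that violates it.

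## 1. Introduction

The cardinal series reproduces any noise present in the samples, so recovering a signal from imperfect data requires smoothing. Let $BL(\Omega)$ be the class of real finite-energy signals with spectrum in $[-\Omega,\Omega]$. A signal $f\in BL(\Omega)$ is observed through

$$y_j=f(\tau_j)+z_j,\qquad |j|\le n,$$

where the $z_j$ are uncorrelated, with mean zero and variance $\sigma^2<\infty$. An estimate $\tilde f_n$ is judged by

$$MISE(\tilde f_n)=\mathbf E\,\|\tilde f_n-f\|^2 .$$

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2(\mathbb R)$.

Consistent estimates from uniform samples were developed in [6], [9]. In [7], Pawlak and Rafajłowicz placed the $\tau_j$ at quasi-random points of $[-T,T]$ and used an orthogonal sinc series with step $h\le\pi/\Omega$ and $2N+1$ terms. Their Theorem 1 asserts that $MISE(\tilde f_n)\to0$ for every $f\in BL(\Omega)$ provided that

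$$N\to\infty,\qquad T\to\infty,\qquad T=O(\sqrt n/\log n), \tag{1}$$

$$N<T/h,\qquad NT/n\to0. \tag{2}$$

The argument outlined in [7] treats the variance and bias of each coefficient and adds the results. It relies on the Koksma–Hlawka inequality and on a discrepancy bound of order $\log n/n$. The resulting error bound is stated under a decay condition on $f$ and carries a factor $2N+1$. (We have not been able to consult the journal article [8] on the same subject, so our comparisons refer to [7].)

The aim of this paper is to prove the theorem without that summation. The squared norm of the bias is itself the quadrature error for the product of the bias and $f$. Both factors are band-limited, so the variation of the product is bounded in one line. Neither (2) nor any decay estimate for $f$ or the sinc function is used. A crude discrepancy bound of order $1/\sqrt n$ suffices, and we prove it here.

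The tools are not new. Lemma 1 is the block-counting argument of Ostrowski [5], and Lemma 2 is Koksma's inequality adapted to the present sampling points; see [4, Ch. 2] for both. Pairing a discretized projection with an element of its range is a familiar step in the theory of hyperinterpolation [10], [1]. The closest argument known to us is that of Wu [11], who bounds the error of such a projection on the sphere by a Sobolev discrepancy, using duality. None of these results is assumed below.

The generator $\vartheta$ of the points needs a comment. In [7] it is introduced as an irrational number, with $(\sqrt5-1)/2$ recommended, and the low discrepancy used in the analysis is not repeated in the theorem. Some restriction on $\vartheta$ is unavoidable. Section 4, which is not needed for the main proof, shows that our proof covers exactly the generators for which the statement of [7] is true.

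## 2. Quasi-Random Points and the Reconstruction Algorithm

Let $\vartheta$ be irrational and put $x_j=\mathrm{frac}(j\vartheta)$. The discrepancy of $x_1,\dots,x_n$ is $D_n^*=R_n/n$, where

$$R_n=\sup_{0\le x\le1}\big|\#\{1\le j\le n:\ x_j<x\}-nx\big|,\qquad R_0=0.$$

Clearly $R_n\le n$. Also $R_n\ge1/2$ for $n\ge1$, because the count has a jump of size at least one. Our assumption on the generator is

**(D)** $\quad D_n^*=o(\log n/\sqrt n)$.

This is much weaker than the bound $O(\log n/n)$ used in [7]. For the golden ratio it follows from a simple count.

**Lemma 1** *Let $p/q$ be a reduced fraction with $|\vartheta-p/q|\le q^{-2}$, and write $n=mq+\ell$ with $0\le\ell<q$. Then $R_n\le2m+R_\ell$.*

*Proof.* Take $q$ consecutive indices $j_0+i$, $0\le i<q$. The points $j_0\vartheta+ip/q$ form a grid of spacing $1/q$ on the circle $\mathbb R/\mathbb Z$, so the number of them in the arc $[0,x)$ is within $1$ of $qx$. The points $x_{j_0+i}$ arise from them by the shifts $i(\vartheta-p/q)$. These shifts have a common direction and are shorter than $1/q$, so at most one point enters the arc and at most one leaves it. The count for the block is therefore within $2$ of $qx$. Now split the indices $\ell+1,\dots,n$ into $m$ such blocks. ∎

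The convergents $p_\nu/q_\nu$ of the continued fraction of $\vartheta$ are reduced and satisfy [3]

$$|\vartheta-p_\nu/q_\nu|<1/(q_\nu q_{\nu+1})\le q_\nu^{-2}. \tag{3}$$

For $\vartheta=(\sqrt5-1)/2$ the $q_\nu$ are the Fibonacci numbers, so one of them, $q$, lies in $[\sqrt n,2\sqrt n]$. Lemma 1 gives $R_n\le 2n/q+q\le3\sqrt n$. Thus $D_n^*\le3/\sqrt n$, and (D) holds.

The sampling points of [7] and the associated quadrature rule are

$$\tau_0=0,\quad \tau_{\pm j}=\pm Tx_j\ \ (1\le j\le n),\qquad Q(G)=w\sum_{|j|\le n}G(\tau_j),\quad w=\frac{2T}{2n+1}.$$

**Lemma 2** *For every continuously differentiable $G$,*

$$\Big|Q(G)-\int_{-T}^TG(t)\,dt\Big|\le2TD_n^*\int_{-T}^T|G'(t)|\,dt .$$

*Proof.* The rule is exact for constants, so we may assume $G(0)=0$. Put $H(t)=G(t)+G(-t)$ and $A(t)=\#\{1\le j\le n:\ Tx_j\ge t\}$. Writing $H$ as the integral of $H'$ from $0$, we get

$$Q(G)-\int_{-T}^TG=w\sum_{j=1}^nH(Tx_j)-\int_0^TH=\int_0^T\big[wA(t)-(T-t)\big]H'(t)\,dt .$$

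The bracket equals $w\,[A(t)-(n+\tfrac12)(1-t/T)]$. Its modulus is at most $w(R_n+\tfrac12)\le2wR_n\le2TD_n^*$. ∎

Fix $0<h\le\pi/\Omega$ and let $s_k(t)=\mathrm{sinc}(\pi h^{-1}(t-kh))$, where $\mathrm{sinc}(t)=\sin(t)/t$. The estimate of [7] is

$$\tilde f_n=\sum_{|k|\le N}\tilde c_ks_k,\qquad \tilde c_k=\frac wh\sum_{|j|\le n}y_j\,s_k(\tau_j). \tag{4}$$

We use the sampling theorem in its orthogonal form [2]: the functions $h^{-1/2}s_k$, $k\in\mathbb Z$, are an orthonormal basis of $BL(\pi/h)\supseteq BL(\Omega)$, and $\langle g,s_k\rangle=h\,g(kh)$ for $g\in BL(\pi/h)$. We also need

$$\sum_{k\in\mathbb Z}s_k^2(t)=1,\qquad\qquad \|g'\|\le\frac\pi h\|g\|\quad\text{for } g\in BL(\pi/h). \tag{5}$$

The first relation is Parseval's formula for the function $u\mapsto s_0(t-u)$. The second is Bernstein's inequality. It follows from Plancherel's formula, since differentiation multiplies the spectrum by $i\omega$ with $|\omega|\le\pi/h$.

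## 3. Consistency and Rate of the MISE

The following result contains Theorem 1 of [7] for every generator satisfying (D).

**Theorem 1** *Let $f\in BL(\Omega)$ and let $0<h\le\pi/\Omega$ be fixed. For all $n\ge1$, $N\ge0$ and $T>0$,*

$$MISE(\tilde f_n)\le\frac{2\sigma^2T^2}{hn}+\frac{32\pi^2\|f\|^2}{h^2}(TD_n^*)^2+2\int_{|t|>T}f^2(t)\,dt+h\sum_{|k|>N}f^2(kh). \tag{6}$$

*Consequently, if $\vartheta$ satisfies (D), as $(\sqrt5-1)/2$ does, and $N(n)$, $T(n)$ satisfy (1), then $MISE(\tilde f_n)\to0$ as $n\to\infty$.*

*Proof.* Let $f_N$ be the orthogonal projection of $f$ onto $V=\mathrm{span}\{s_k:|k|\le N\}$, and put $b=\mathbf E\tilde f_n-f_N\in V$. By orthogonality,

$$MISE(\tilde f_n)=h\sum_{|k|\le N}\mathrm{var}(\tilde c_k)+\|b\|^2+h\sum_{|k|>N}f^2(kh). \tag{7}$$

Since the noise is uncorrelated, (4) and (5) give

$$h\sum_{|k|\le N}\mathrm{var}(\tilde c_k)=\frac{\sigma^2w^2}{h}\sum_{|j|\le n}\sum_{|k|\le N}s_k^2(\tau_j)\le\frac{\sigma^2w^2(2n+1)}{h}\le\frac{2\sigma^2T^2}{hn}.$$

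For the bias, (4) gives $\langle b,s_k\rangle=Q(fs_k)-\langle f,s_k\rangle$ for $|k|\le N$. By linearity, $s_k$ may be replaced here by any element of $V$. Choosing $b$ itself, we obtain

$$\|b\|^2=\Big(Q(fb)-\int_{-T}^Tfb\Big)-\int_{|t|>T}fb. \tag{8}$$

By the Cauchy–Schwarz inequality and (5),

$$\int_{\mathbb R}|(fb)'|\le\|f'\|\,\|b\|+\|f\|\,\|b'\|\le\frac{2\pi}h\|f\|\,\|b\|.$$

Apply Lemma 2 to the first term of (8) and the Cauchy–Schwarz inequality to the second. Dividing by $\|b\|$, the case $b=0$ being trivial, we find

$$\|b\|\le\frac{4\pi}{h}\,TD_n^*\,\|f\|+\Big(\int_{|t|>T}f^2\Big)^{1/2}.$$

Squaring and substituting in (7) proves (6).

Under (1) and (D) we have $T^2/n\to0$ and $TD_n^*\to0$. The last two terms of (6) are tails of $\int f^2=h\sum_k f^2(kh)<\infty$, so they also tend to zero. ∎

To obtain a rate, we adopt the decay condition of [7].

**(F)** For some $r\ge0$, $\ f(t)=O(|t|^{-r-1})$ as $|t|\to\infty$.

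Suppose also that $D_n^*=O(1/\sqrt n)$, as is the case for the golden ratio. Then (6) reads

$$MISE(\tilde f_n)=O\big(T^2/n+T^{-(2r+1)}+N^{-(2r+1)}\big).$$

Taking $T$ and $N$ of order $n^{1/(2r+3)}$ yields

$$MISE(\tilde f_n)=O\big(n^{-\frac{2r+1}{2r+3}}\big),$$

which is the rate announced in [7]. The absence of the factor $2N+1$ matters here. The bound printed as formula (9) in [7] contains the term $(2N+1)T^{-(2r+1)}$, which for these parameters has the larger order $n^{-2r/(2r+3)}$.

## 4. The Choice of the Generator

We now show that assuming (D) loses nothing.

**Theorem 2** *For an irrational $\vartheta$ the following are equivalent.*

*(a) $MISE(\tilde f_n)\to0$ for all $\Omega$, all $0<h\le\pi/\Omega$, all $f\in BL(\Omega)$, and all $N(n)$, $T(n)$ satisfying (1) and (2).*

*(b) $q_{\nu+1}=o(q_\nu^2\log^2q_\nu)$ as $\nu\to\infty$.*

*(c) Condition (D) holds.*

*Proof.* Theorem 1 shows that (c) implies (a).

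*(b) implies (c).* Fix $\varepsilon>0$. Given $n$, choose $\nu$ with $q=q_\nu\le n<q_{\nu+1}$ and write $n=mq+\ell$ as in Lemma 1, so that $\ell<n/2$. By (b) there is $n_0\ge 2$ such that $n\le\varepsilon^2q^2\log^2n$ whenever $n\ge n_0$. For such $n$ we have $m\le n/q\le\varepsilon\sqrt n\log n$, and hence

$$R_n\le2\varepsilon\sqrt n\log n+R_\ell .$$

Repeating this step until the index falls below $n_0$ gives

$$R_n\le2\varepsilon\sqrt n\log n\sum_{i\ge0}2^{-i/2}+n_0\le7\varepsilon\sqrt n\log n+n_0 .$$

Since $\varepsilon$ is arbitrary, (D) follows.

*(a) implies (b).* Suppose that $q_{\nu+1}\ge c\,q_\nu^2\log^2q_\nu$ for some $c>0$ and infinitely many $\nu$. Take $h=1$, $\Omega=\pi$ and $f=s_1$. We choose $T$ so that the samples cluster near the even integers, where $f$ vanishes.

For large $\nu$ of this kind write $p/q=p_\nu/q_\nu$ and set

$$m=\Big\lfloor\frac{q_{\nu+1}}{16q}\Big\rfloor\ge1,\qquad n=mq,\qquad N(n)=q,\qquad T(n)=2q,$$

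passing to a subsequence on which these $n$ increase. We have $n\ge(c/32)\,q^2\log^2q$. Since $\sqrt x/\log x$ increases for large $x$, it follows that $q=O(\sqrt n/\log n)$. For all other $n$ put $N=\lceil n^{1/4}\rceil$ and $T=2N$. Then (1) and (2) hold.

For the selected $n$ and all $|j|\le n$, the number $\tau_j$ differs from $2qj\vartheta$ by an integer multiple of $2q$. Therefore

$$\tau_j=2l_j+u_j,\qquad l_j\in\mathbb Z,\quad l_j\equiv jp \pmod q,\qquad u_j=2j(q\vartheta-p),$$

and (3) gives $|u_j|\le2n/q_{\nu+1}\le1/8$. Consequently

$$|s_1(\tau_j)|=\frac{|\sin\pi u_j|}{\pi\,|2l_j-1+u_j|}\le\frac1{7\,|2l_j-1|}.$$

The value of $l_j$ determines $j$ modulo $q$, so each value occurs at most $2m+1$ times. Since $w(2m+1)\le6$,

$$\mathbf E\tilde c_1=w\sum_{|j|\le n}s_1^2(\tau_j)\le\frac6{49}\sum_{l\in\mathbb Z}\frac1{(2l-1)^2}=\frac{3\pi^2}{98}<\frac12 .$$

The true coefficient is $f(1)=1$. Hence $MISE(\tilde f_n)\ge(1-\mathbf E\tilde c_1)^2>1/4$ for infinitely many $n$, and (a) fails. ∎

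If (b) fails, then by (3) the inequality $|\vartheta-p/q|<q^{-3}$ has infinitely many solutions. By the Borel–Cantelli lemma, (D) therefore holds for almost every $\vartheta$.

Exceptional generators do exist, since the partial quotients can be chosen so that $q_{\nu+1}\ge q_\nu^3$. For these the example above has $T=O(n^{1/3})$, so consistency fails well inside the range allowed by (1).

## 5. Concluding Remarks

Under (D), the consistency theorem of [7] reduces to two identities: $\sum_k s_k^2=1$ for the variance, and (8) for the bias. Both lead to bounds that are free of $N$, which is why the conditions (2) can be dropped. When $D_n^*=O(1/\sqrt n)$, inequality (6) also shows that the last condition in (1) can be relaxed to $T=o(\sqrt n)$.

The proof of (6) uses nothing about $x_1,\dots,x_n\in[0,1)$ except their discrepancy, so it applies to any other choice of these points. In particular it covers $x_j=j/(n+\tfrac12)$, for which $\tau_j=jw$ and $D_n^*=O(1/n)$. Under (F), the estimate (4) thus attains the rate of Section 3 with uniform sampling as well.
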